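\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry,natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}[1]{\|#1\|_{\rm op}}
\newcommand{\fr}[1]{\|#1\|_{\rm F}}
\newcommand{\ga}{\boldsymbol{\gamma}}
\newcommand{\La}{\boldsymbol{\Lambda}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\K}{\boldsymbol{K}}
\newcommand{\W}{\boldsymbol{W}}
\newcommand{\G}{\boldsymbol{G}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\ER}{\boldsymbol{E}_R}
\allowdisplaybreaks

\begin{document}
\title{Sharp limits of weighted plug-in estimators\\ for multivariate allometric regression model}
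\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}\\
In the multivariate allometric regression model, the mean vector moves only along the first principal eigenvector of the error covariance matrix.
Tsukuda and Matsuura estimate this eigenvector from a weighted sum of the regression and residual sum-of-squares matrices, and estimate the coefficient matrix by projecting the least squares estimator on the result.
This paper determines how far such plug-in estimators can be improved by the choice of the weight.
Let the errors be normal, and let the sample size $n$, the number $p$ of responses, and the number $q$ of explanatory variables satisfy $n\ge4q$ and $p\ge2$.
We find the minimax prediction risk up to absolute constants, for all eigenvalues of the covariance matrix and all bounds on the squared signal size that are at least $q$ times the largest eigenvalue.
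An estimator without tuning parameters attains it.
Over these cases, the largest ratio of the risk of the best weight to the minimax risk is shown to be of the exact order $\max[1,\min\{(n/q)^{1/4},(p/q)^{1/3}\}]$.
The lower bound holds even if the weight is chosen with knowledge of both the data and the true parameters, and the upper bound is attained by a data-driven weight.
In one ``large $p$, large $n$'' regime, the coefficient matrix can be estimated consistently and a suitable weight estimates the eigenvector consistently, yet no weight makes the plug-in estimator consistent.
\vspace{3mm}\\
{\bf Keywords}:
minimax risk,
prediction,
principal component analysis,
reduced rank regression,
sum-of-squares matrix.
\vspace{3mm}\\
{\bf Mathematics Subject Classification}: 62J05, 62C20, 62H12, 62H25

\section{Introduction}\label{sec:1}

In regression with several response variables, structural assumptions on the coefficient matrix make it possible to improve on least squares.
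The multivariate allometric regression model of \cite{TI06} makes one such assumption: it ties the coefficient matrix to the first principal eigenvector of the error covariance matrix.
\cite{TM24} introduced a class of estimators of this eigenvector indexed by a weight, and each member of the class yields a plug-in estimator of the coefficient matrix.
We ask how good these plug-in estimators can be made.
To answer the question, we determine the minimax risk, bound the risk of the best weight from above, and construct an example showing that the bound has the right order.

Let
\begin{equation}\label{MAR}
\bs{Y}=\bs{1}_n\bs{\mu}'+\X\B+\bs{E}
\ \mbox{ with }\ \B=\bs{\alpha}\ga_1',\quad
{\rm vec}(\bs{E})\sim\mathcal{N}_{np}(\bs{0}_{np},\bs{\Sigma}\otimes\I_n),
\end{equation}
where $\bs{Y}$ is the $n\times p$ response matrix, $\X$ is a non-random $n\times q$ matrix of rank $q$ with $\X'\bs{1}_n=\bs{0}_q$, $\bs{\mu}\in\mathbb{R}^p$, and $\bs{\alpha}\in\mathbb{R}^q$.
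Here $\bs{\Sigma}=\bs{\Gamma}\La\bs{\Gamma}'$, the matrix $\bs{\Gamma}=(\ga_1,\dots,\ga_p)$ is orthogonal, and $\La={\rm diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1>\lambda_2\ge\dots\ge\lambda_p>0$.
Throughout the paper, $p\ge2$ and $n\ge4q$.
We consider the estimation of $\B$ under the prediction loss
\[ L(\hat{\B})=\fr{\X(\hat{\B}-\B)}^2 . \]

Let $\bs{S}_R$ and $\bs{S}_E$ be the regression and residual sum-of-squares matrices, and let $\hat{\ga}_1(w)$ be a first principal eigenvector of $\bs{S}(w)=(1-w)\bs{S}_R+w\bs{S}_E$ for $0\le w\le1$.
The weight $w=0$ corresponds to reduced rank regression and $w=1/2$ to the estimator of \cite{TI06}.
\cite{TM24} bounded the mean squared error of $\hat{\ga}_1(w)$, chose $w$ to minimize the bound, and gave sufficient conditions for consistency.
\cite{TM26} proved the asymptotic normality of $\hat{\ga}_1(w)$ for fixed $p$ and suggested choosing $w$ from the asymptotic variance.
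For $\bs{\alpha}=\bs{0}_q$, the estimation of $\ga_1$ is ordinary principal component analysis, for which \cite{W21} gave lower bounds involving all the eigenvalues.

The estimation of $\B$ has mainly been studied in two larger models.
In reduced rank regression of rank one with independent errors of common variance $\lambda$, the prediction risk can be made $O((p+q)\lambda)$; see \cite{BSW11} and \cite{G11}.
This bound does not use any information on $\B$ carried by the residuals.
The response envelope model of \cite{CLC10} does use such information, and contains \eqref{MAR} as a case of envelope dimension one.
Its efficiency theory in \cite{CLC10} is for fixed dimensions, and \cite{KZ23} studied its prediction risk when the number of explanatory variables is proportional to $n$.

This paper studies the plug-in estimators
\[ \hat{\B}(w)=\hat{\B}_{OLS}\,\hat{\ga}_1(w)\hat{\ga}_1(w)',\qquad \hat{\B}_{OLS}=(\X'\X)^{-1}\X'\bs{Y}. \]
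\cite{TM24} give the prospect of estimating $\B$ accurately in this way as a reason for studying $\hat{\ga}_1(w)$.
They compare the resulting predictions on real data, but do not analyze the prediction risk.
Since both \cite{TM24} and \cite{TM26} seek improvement through the weight, it is natural to ask what the best possible weight achieves.

Our main result, Theorem~\ref{thm:main}, states that the risk of the best weight exceeds the minimax risk, in the worst case, by a factor of the exact order
\begin{equation}\label{psi}
\psi=\max\left[1,\ \min\left\{\left(\frac nq\right)^{1/4},\left(\frac pq\right)^{1/3}\right\}\right].
\end{equation}
Here the two risks are compared for each $\La$ and each bound $\bar c\ge q\lambda_1$ on $\|\X\bs{\alpha}\|^2$, and the worst case is taken over $(\bar c,\La)$.
The lower bound concerns the minimum of the realized loss over $w\in[0,1]$, so it applies to every rule for choosing the weight.
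On the way, we determine the minimax risk up to absolute constants for every such $(\bar c,\La)$ and attain it by a feasible estimator (Corollary~\ref{cor:minimax}).
Finally, Corollary~\ref{cor:regime} gives a large $p$, large $n$ regime of the kind considered by \cite{TM24} in which the class estimates $\ga_1$ consistently but cannot estimate $\B$ consistently, although our estimator does.
As far as we know, these results are new.

Several ingredients come from earlier work.
The proof of the minimax lower bound adapts the Cram\'er--Rao argument on the orthogonal group of \cite{W21}.
Lemma~\ref{lem:merge} is a variant of the comparison of Gaussian processes used by Chevet and by \cite{G85} to bound norms of random matrices.
Our estimator makes two independent copies of the data by adding and subtracting noise, as in the data splitting methods of \cite{RY23} and, for unknown covariance matrices, \cite{DNGBW24}.
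Lastly, the upward bias of sample singular values is well known in low rank denoising; see \cite{SN13}.
Our example shows that, in the class above, this bias cannot be kept small without losing the direction.

\section{Plug-in estimators and their risk}\label{sec:2}

This section puts the problem in canonical form and fixes the notation.
Let the columns of $\bs{H}$ be an orthonormal basis of the orthogonal complement of the columns of $(\bs{1}_n,\X)$, and put
\[ \Z_R=(\X'\X)^{-1/2}\X'\bs{Y},\quad \Z_E=\bs{H}'\bs{Y},\quad \bs{\theta}=(\X'\X)^{1/2}\bs{\alpha},\quad c=\|\X\bs{\alpha}\|^2=\|\bs{\theta}\|^2 . \]
Then $\bs{S}_R=\Z_R'\Z_R$, $\bs{S}_E=\Z_E'\Z_E$, and $\Z_R=\bs{\theta}\ga_1'+\ER$.
The $q$ rows of $\ER$ and the $n-1-q$ rows of $\Z_E$ are independent $\mathcal{N}_p(\bs{0}_p,\bs{\Sigma})$ vectors.

Angles $\angle$ are taken between lines, so that $\sin\angle$ satisfies the triangle inequality.
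For a unit vector $\bs{v}$, the matrix $\Z_R\bs{v}\bs{v}'-\bs{\theta}\ga_1'$ is the orthogonal sum of $\ER\bs{v}\bs{v}'$ and $-\bs{\theta}\ga_1'(\I_p-\bs{v}\bs{v}')$.
Hence
\begin{equation}\label{loss}
L(\hat{\B}_{OLS}\bs{v}\bs{v}')=\|\ER\bs{v}\|^2+c\sin^2\angle(\bs{v},\ga_1).
\end{equation}
Let
\[ L_*=\min_{0\le w\le1}L(\hat{\B}(w)), \]
where the minimum also runs over all unit first principal eigenvectors of $\bs{S}(w)$ if the largest eigenvalue is multiple.
No weight in $[0,1]$ has a smaller loss, whatever information is used to choose it.

For given $\bar c$ and $\La$, let $\Omega$ be the set of all $(\bs{\mu},\bs{\alpha},\bs{\Gamma})$ with $\|\X\bs{\alpha}\|^2\le\bar c$.
The quantities to be compared are
\[ \mathcal{M}(\bar c,\La)=\inf_{\hat{\B}}\sup_{\Omega}\E[L(\hat{\B})],\qquad
\mathcal{P}(\bar c,\La)=\sup_{\Omega}\E[L_*], \]
where the infimum is over all estimators, including those that use $\bar c$ and $\La$.
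Both will be described by the nondecreasing function
\begin{equation}\label{R}
R(c)=q\lambda_1+\sum_{j=2}^p\frac{c\lambda_j}{c+n(\lambda_1-\lambda_j)^2/\lambda_1}.
\end{equation}

The letter $C$ denotes a positive absolute constant whose value may change from line to line.
We use the following standard facts, in which $\G$ is a matrix with $k$ rows and independent $\mathcal{N}(0,1)$ entries.
\begin{itemize}
\item[(G1)]
A $t$-Lipschitz function of $\G$ has variance at most $t^2$ and fourth central moment at most $Ct^4$ \citep[Theorems 3.20 and 5.6]{BLM13}.
In particular, a chi variable satisfies $\sqrt{k-1}\le\E[\chi_k]\le\sqrt k$.
\item[(G2)]
If two bounded Gaussian processes $F$ and $\tilde F$ have the same mean function and $\E[(F_s-F_t)^2]\le\E[(\tilde F_s-\tilde F_t)^2]$ for all $s,t$, then $\E[\sup F]\le\E[\sup\tilde F]$ \citep[Theorem 2.2.3]{AT07}.
\item[(G3)]
For a non-random $\bs{A}$, $\E[\op{\G\bs{A}}]\le\sqrt k\op{\bs{A}}+\fr{\bs{A}}$ \citep[Proposition 10.1]{HMT11}.
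With (G1), this gives $\E[\op{\G\bs{A}}^4]\le C(k\op{\bs{A}}^2+\fr{\bs{A}}^2)^2$.
\item[(G4)]
For a non-random symmetric $\bs{A}$, $\E[\op{\G\bs{A}\G'-\tr(\bs{A})\I_k}]\le C(\sqrt k\fr{\bs{A}}+k\op{\bs{A}})$.
This follows by applying the Bernstein inequality to the quadratic form at each of the at most $9^k$ points of a $1/4$-net of the unit sphere \citep[Theorem 2.8.2 and Section 4.4]{V18}.
\end{itemize}

\begin{remark}\label{rem:norm}
The estimators analyzed in Sections~\ref{sec:5}--\ref{sec:7} are functions of $(\Z_R,\Z_E)$ that are equivariant under rescaling and orthogonal transformations of the responses.
Moreover, $L$, $c$, and $R(c)$ scale in the same way as $\lambda_1$.
In the proofs of those sections, we therefore take $\lambda_1=1$ and $\bs{\Gamma}=\I_p$, and write $R=R(c)$.
\end{remark}

\section{Lower bound for the minimax risk}\label{sec:3}

We begin with a bound that applies to all estimators.

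\begin{theorem}\label{thm:lower}
If $\bar c\ge q\lambda_1$, then $\mathcal{M}(\bar c,\La)\ge\min\{\bar c,R(\bar c)\}/9$.
\end{theorem}

\begin{proof}
Take $\bs{\mu}=\bs{0}_p$, and let $\hat{\B}$ be any estimator.

First, fix $\bs{\Gamma}$ and let the coordinates of $\bs{\theta}$ be independent and uniform on $\{\pm\sqrt{\lambda_1}\}$, so that $c\le\bar c$.
The vector $\hat{\bs{\theta}}=(\X'\X)^{1/2}\hat{\B}\ga_1$ satisfies $\|\hat{\bs{\theta}}-\bs{\theta}\|^2\le L(\hat{\B})$.
The posterior distribution of $\theta_i$ depends only on the $i$-th coordinate of $\Z_R\ga_1$, which is $\mathcal{N}(\theta_i,\lambda_1)$.
Thus $\hat\theta_i\theta_i\le0$ with probability at least $\Pb(\mathcal{N}(0,1)>1)>1/7$, and so
\begin{equation}\label{low1}
7\mathcal{M}(\bar c,\La)\ge q\lambda_1 .
\end{equation}

Next, fix $\bs{\alpha}$ with $c=\bar c$, and let $\bs{\Gamma}$ follow the Haar distribution on the orthogonal group.
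Let $\bs{g}$ be the projection of $\hat{\B}'\X'\X\bs{\alpha}/\bar c$ on the unit ball.
Then $\bar c\|\bs{g}-\ga_1\|^2\le L(\hat{\B})$.
For $j\ge2$, let $\bs{\Gamma}_t$ be obtained from $\bs{\Gamma}$ by replacing $\ga_1$ and $\ga_j$ with
\[ \ga_1(t)=\ga_1\cos t+\ga_j\sin t,\qquad \ga_j(t)=\ga_j\cos t-\ga_1\sin t . \]
The derivative of the log-likelihood at $t=0$ is
\[ s_j=\ga_j'\bs{E}'\left\{\frac{\X\bs{\alpha}}{\lambda_j}+\left(\frac1{\lambda_j}-\frac1{\lambda_1}\right)\bs{E}\ga_1\right\}. \]
Since $\bs{E}\ga_1,\dots,\bs{E}\ga_p$ are independent and centered, we have $\E[s_js_k]=0$ for $j\ne k$ and
\[ I_j:=\E[s_j^2]=\frac{\bar c+n(\lambda_1-\lambda_j)^2/\lambda_1}{\lambda_j}. \]
By the invariance of the Haar distribution, $\int\E_{\bs{\Gamma}_t}[\ga_j(t)'\bs{g}]\,{\rm d}\bs{\Gamma}$ does not depend on $t$.
As $\bs{g}$ is bounded, we may differentiate under the integral signs, which gives $\E[s_j\ga_j'\bs{g}]=\E[\ga_1'\bs{g}]=:x$.
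Put $r=\sum_{j\ge2}I_j^{-1}=\{R(\bar c)-q\lambda_1\}/\bar c$.
The Cauchy--Schwarz inequality yields
\[ r^2x^2=\Bigl(\E\Bigl[\sum_{j\ge2}I_j^{-1}s_j\ga_j'\bs{g}\Bigr]\Bigr)^2\le r\,\E\Bigl[\sum_{j\ge2}(\ga_j'\bs{g})^2\Bigr]. \]
Hence $\E[\|\bs{g}-\ga_1\|^2]\ge(1-x)^2+rx^2\ge r/(1+r)$, and so
\[ 2\mathcal{M}(\bar c,\La)\ge\min\{\bar c,R(\bar c)-q\lambda_1\}. \]
Adding this to \eqref{low1} completes the proof.
\end{proof}

\section{Resolvent of a Wishart matrix}\label{sec:4}

Both of our upper bounds rest on the resolvent of a Wishart matrix just above its largest eigenvalue.
We need estimates for it that do not involve $\lambda_1-\lambda_2$ in a denominator.
In this section, $m$ is an arbitrary positive integer and $\bs{g}\sim\mathcal{N}_m(\bs{0}_m,\I_m)$.

The first lemma bounds the effect of additional columns on the operator norm, given that a column of larger variance is already present.

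\begin{lemma}\label{lem:merge}
Let $m\ge3$, let $\G$ be an $m\times b$ standard normal matrix, and let $\W$ be an integrable, possibly empty, random matrix with $m$ rows.
Suppose that $\bs{g}$, $\G$, and $\W$ are independent.
Let $\bs{D}$ be a $b\times b$ diagonal matrix with diagonal entries in $(0,1-\delta]$, where $0<\delta<1$.
For $0\le r\le1$, put
\[ T_r=\max\left\{\|v_0\bs{g}+\G\bs{D}^{1/2}\bs{x}+\W\bs{y}\|:\ v_0^2+\|\bs{x}\|^2+\|\bs{y}\|^2=1,\ \|\bs{x}\|\le r\right\}, \]
so that $T_0=\op{(\bs{g},\W)}$.
Then
\[ \E[T_r]\le\E[T_0]+1+\min\left\{r\sqrt{\tr(\bs{D})},\ \frac{\tr(\bs{D})}{\delta\sqrt m}\right\}. \]
\end{lemma}

\begin{proof}
Put $\bs{\xi}=(v_0,\bs{x}'\bs{D}^{1/2})'$, and let $\bs{h}=(h_0,\bs{h}_1')'$ be an independent standard normal vector in $\mathbb{R}^{b+1}$.
Given $\W$, consider the processes
\[ F=\bs{u}'(\bs{g},\G)\bs{\xi}+\bs{u}'\W\bs{y},\qquad
\tilde F=\|\bs{\xi}\|\bs{u}'\bs{g}+\bs{h}'\bs{\xi}+\bs{u}'\W\bs{y}, \]
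indexed by unit vectors $\bs{u}$ and the points $(v_0,\bs{x},\bs{y})$ in the definition of $T_r$.
They have the same mean, and $\sup F=T_r$.
For two indices, the second marked by a bar, the mean squared increment of $\tilde F$ exceeds that of $F$ by
\[ \|\bs{\xi}-\bar{\bs{\xi}}\|^2-2\bs{u}'\bar{\bs{u}}\,(\|\bs{\xi}\|\|\bar{\bs{\xi}}\|-\bs{\xi}'\bar{\bs{\xi}})\ge(\|\bs{\xi}\|-\|\bar{\bs{\xi}}\|)^2\ge0 . \]
Thus $\E[T_r]\le\E[\sup\tilde F]$ by (G2).
Since $\|\bs{\xi}\|^2+\|\bs{y}\|^2\le1-\delta\|\bs{x}\|^2$ and $T_0\ge\|\bs{g}\|$, we have
\[ \tilde F\le T_0+|h_0|+\|\bs{D}^{1/2}\bs{h}_1\|\|\bs{x}\|-\frac\delta2\|\bs{g}\|\|\bs{x}\|^2 . \]
The sum of the last two terms is at most $r\|\bs{D}^{1/2}\bs{h}_1\|$, and also at most $\|\bs{D}^{1/2}\bs{h}_1\|^2/(2\delta\|\bs{g}\|)$.
It remains to use $\E[1/\|\bs{g}\|]\le(m-2)^{-1/2}\le2/\sqrt m$.
\end{proof}

The second lemma shows that the expected norm grows linearly with the scale of a dominant column.

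\begin{lemma}\label{lem:slope}
Let $\W$ be independent of $\bs{g}$ and have independent columns $\mathcal{N}_m(\bs{0}_m,\nu_j\I_m)$ with $\nu_1\ge\dots\ge\nu_k>0$.
Put $f(t)=\E[\op{(t\bs{g},\W)}]$.
If $s>\sqrt{\nu_1}$ and
\begin{equation}\label{slopecond}
\frac{s^4}{(s^2-\nu_1)^2}+\sum_{j=1}^k\frac{s^2\nu_j}{(s^2-\nu_j)^2}\le10^{-4}m,
\end{equation}
then $f(t)\ge f(s)+(t-s)\sqrt m/2$ for all $t\ge s$.
\end{lemma}

\begin{proof}
By rescaling, we may take $s=1$.
Note that $m\ge10^4$.
Let $\sigma=\op{(\bs{g},\W)}$, and let $\bs{u}$ and $\bs{v}=(v_0,v_1,\dots,v_k)'$ be the corresponding unit singular vectors, so that $(\bs{g},\W)'\bs{u}=\sigma\bs{v}$.
Evaluating the bilinear form at $(\bs{u},\bs{v})$, we see that multiplying the columns with indices in a set $J$ by $1+x$, $x\ge0$, increases the norm by at least $x\sigma\sum_{j\in J}v_j^2$.

For $\delta\in\{1/2,1/4,\dots\}$, let $J_\delta=\{j\ge1:\delta<1-\nu_j\le2\delta\}$, and multiply the columns in $J_\delta$ by $1+\delta/4$.
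Their new variances are at most $\min\{2\nu_j,1-\delta/4\}$.
By Lemma~\ref{lem:merge} with $r=1$, the expected norm of the new matrix is at most $\E[\sigma]+1+8\sum_{j\in J_\delta}\nu_j/(\delta\sqrt m)$.
Hence
\[ \E\Bigl[\sigma\sum_{j\in J_\delta}v_j^2\Bigr]\le\frac4\delta+\frac{128}{\sqrt m}\sum_{j\in J_\delta}\frac{\nu_j}{(1-\nu_j)^2}. \]
The set $J_\delta$ is empty unless $\delta\ge(1-\nu_1)/2$.
Summing over the nonempty sets and using \eqref{slopecond}, we obtain
\[ \E[\sigma(1-v_0^2)]\le\frac{16}{1-\nu_1}+\frac{128}{\sqrt m}\sum_{j=1}^k\frac{\nu_j}{(1-\nu_j)^2}\le\frac{\sqrt m}5 . \]
Since $\E[\sigma]\ge\sqrt{m-1}$, it follows that $\E[\sigma v_0^2]\ge\sqrt m/2$.
The observation in the first paragraph, with $J=\{0\}$ and $x=t-1$, completes the proof.
\end{proof}

Now, let $\Z$ be an $m\times p$ matrix, and let $\sigma_1\ge\dots\ge\sigma_p\ge0$ be the square roots of the eigenvalues of $\Z'\Z$.
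For $\eta>0$, define
\begin{equation}\label{K}
\K_\eta=(\ell-\sigma_1^2)(\ell\I_p-\Z'\Z)^{-1},\qquad \ell=(\sigma_1+\eta)^2 .
\end{equation}
The eigenvectors of $\K_\eta$ do not depend on $\eta$, and its $j$-th largest eigenvalue is
\begin{equation}\label{Keig}
\frac{\eta}{\eta+\sigma_1-\sigma_j}\cdot\frac{\eta+2\sigma_1}{\eta+\sigma_1+\sigma_j}\in(0,1].
\end{equation}
After division by $\eta$, this is strictly decreasing in $\eta$.
Consequently, $\op{\bs{A}\K_\eta}/\eta$ is continuous and strictly decreasing in $\eta$ for every nonzero matrix $\bs{A}$.

In the rest of this section, $\lambda_1=1$, the vector $\ga_1$ is the first coordinate vector, and the rows of $\Z$ are independent $\mathcal{N}_p(\bs{0}_p,\La)$ vectors.
Put
\[ d_j=1-\lambda_j,\qquad \Delta_j=\eta+\sqrt m\,d_j,\qquad \rho(\eta)=\sum_{j=1}^p\frac{\lambda_j}{\Delta_j^2},\qquad \kappa=\frac1{42}. \]
Since $\eta/\Delta_j$ is nondecreasing in $\eta$, comparison with \eqref{R} gives
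\begin{equation}\label{rhoR}
\eta^2\rho(\eta)\le4R(c)\qquad\mbox{if } m\ge n/4 \mbox{ and } \eta^2\le c .
\end{equation}

\begin{lemma}\label{lem:res}
If $\rho(\eta)\le10^{-6}$, then there is an event $\mathcal{E}$, determined by $\Z$, such that $\Pb(\mathcal{E}^c)\le C\rho(\eta)$ and the following hold:
\begin{itemize}
\item[(i)] on $\mathcal{E}$, $\tr(\K_\eta\La)\le C\eta\sum_{j=1}^p\lambda_j/\Delta_j$ and $\tr(\K_\eta^2\La)\le C\eta^2\rho(\eta)$;
\item[(ii)] on $\mathcal{E}$, $\ga_1'\K_\eta\ga_1\ge\kappa$;
\item[(iii)] $\E[1_{\mathcal{E}}\sup_{\bar\eta\ge\eta}\sin^2\angle(\K_{\bar\eta}\ga_1,\ga_1)]\le C\rho(\eta)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\rho=\rho(\eta)$, $\epsilon=\eta/\sqrt m$, $\bar\sigma=\E[\sigma_1]$, and $s_0=\bar\sigma+\eta/2$.
Let $\bs{g}$ be the first column of $\Z$, let $\W_j$ consist of its columns $j,\dots,p$, and put $\W=\W_2$.
The definition of $\rho$ gives
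\begin{equation}\label{basic}
\eta^{-2}\le\rho,\qquad \tr(\La)\le\rho(\eta+\sqrt m)^2 .
\end{equation}

First, we show that
\begin{equation}\label{gap}
\E[\op{\W_j}]\le s_0-\Delta_j/16,\qquad j=2,\dots,p.
\end{equation}
If $d_j<\epsilon$, this follows from $\op{\W_j}\le\sigma_1$ and $\Delta_j\le2\eta$.
If $d_j\ge\epsilon$, apply Lemma~\ref{lem:slope} to $\W_j$ with $s^2=1-d_j/2$ and $t=1$.
For $k\ge j$, we have $s^2-\lambda_k\ge d_k/2\ge\Delta_k/(4\sqrt m)$, so the left-hand side of \eqref{slopecond} is at most $16m\rho$.
Therefore
\[ \E[\op{\W_j}]\le f(s)\le f(1)-\sqrt m\,d_j/8\le\bar\sigma-\Delta_j/16, \]
which proves \eqref{gap}.
Define
\[ \mathcal{E}_1=\{\op{\W_j}\le s_0-\Delta_j/32\mbox{ for all }j\ge2\},\qquad \mathcal{E}_2=\{|\sigma_1-\bar\sigma|\le\eta/2\}. \]
By (G1), the variances of $\op{\W_j}$ and $\sigma_1$ are at most $\lambda_j$ and $1$.
The Chebyshev inequality thus gives $\Pb(\mathcal{E}_1^c)+\Pb(\mathcal{E}_2^c)\le C\rho$.
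On $\mathcal{E}_2$, by (G3) and \eqref{basic},
\begin{equation}\label{ell}
s_0\le\sqrt\ell\le3\max\{\sqrt m,\eta\}.
\end{equation}

We prove (i).
The Courant--Fischer theorem gives $\sigma_j\le\op{\W_j}$ for $j\ge2$.
Hence, on $\mathcal{E}_1\cap\mathcal{E}_2$, we have $\sqrt\ell-\sigma_j\ge\Delta_j/32$ for all $j\ge1$, and \eqref{Keig} is at most $64\eta/\Delta_j$.
Now (i) follows from the von Neumann trace inequality.

Next, we prove (ii).
If $\epsilon>1$, then on $\mathcal{E}_2$ every eigenvalue of $\K_\eta$ is at least $(\ell-\sigma_1^2)/\ell\ge\eta/\sqrt\ell\ge1/3$, and we take $\mathcal{E}=\mathcal{E}_1\cap\mathcal{E}_2$.
If $\epsilon\le1$, apply Lemma~\ref{lem:slope} to $\W$ with $s^2=1+\epsilon$ and $t=1+7\epsilon$.
The left-hand side of \eqref{slopecond} is at most $4m\rho$, and we obtain $\E[\op{(t\bs{g},\W)}]\ge\bar\sigma+3\eta$.
Thus $\mathcal{E}_3=\{\op{(t\bs{g},\W)}\ge\bar\sigma+2\eta\}$ fails with probability at most $64/\eta^2\le64\rho$, and we take $\mathcal{E}=\mathcal{E}_1\cap\mathcal{E}_2\cap\mathcal{E}_3$.
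On this event, $\ell\I_m-\W\W'$ is positive definite while $\ell\I_m-\W\W'-t^2\bs{g}\bs{g}'$ is not, so that $\bs{g}'(\ell\I_m-\W\W')^{-1}\bs{g}\ge t^{-2}\ge1-14\epsilon$.
The Schur complement formula and \eqref{ell} yield
\[ \ga_1'\K_\eta\ga_1=\frac{\ell-\sigma_1^2}{\ell\{1-\bs{g}'(\ell\I_m-\W\W')^{-1}\bs{g}\}}\ge\frac{\eta\sqrt\ell}{14\epsilon\ell}=\frac{\sqrt m}{14\sqrt\ell}\ge\kappa . \]

Finally, we prove (iii).
For $\bar\eta\ge\eta$, put $\bar\ell=(\sigma_1+\bar\eta)^2$.
The vector $\K_{\bar\eta}\ga_1$ is proportional to the vector with first coordinate $1$ and remaining coordinates $(\bar\ell\I_{p-1}-\W'\W)^{-1}\W'\bs{g}$.
On $\mathcal{E}$, we have $\bar\ell\ge s_0^2>\op{\W}^2$, so the supremum in (iii) is at most $\|(s_0^2\I_{p-1}-\W'\W)^{-1}\W'\bs{g}\|^2$.
Let $\tau_2\ge\dots\ge\tau_p\ge0$ be the square roots of the eigenvalues of $\W'\W$, so that $\tau_j\le\op{\W_j}$.
Since $\mathcal{E}_1$ is determined by $\W$, integration over $\bs{g}$ bounds the expectation in (iii) by
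\[ \E\Bigl[1_{\mathcal{E}_1}\sum_{j\ge2}\frac{\tau_j^2}{(s_0^2-\tau_j^2)^2}\Bigr]\le32^2\,\E\Bigl[1_{\mathcal{E}_1}\sum_{j\ge2}\frac{\tau_j^2}{s_0^2\Delta_j^2}\Bigr]. \]
In the last sum, the terms with $\lambda_j\ge1/2$ add up to at most $2\rho$, because $\tau_j\le s_0$.
For the other terms, $\Delta_j\ge(\eta+\sqrt m)/2$.
As $s_0^2\ge m$ and $\E[\sum_j\tau_j^2]\le m\,\tr(\La)$, their expected sum is at most $4\rho$ by \eqref{basic}.
This completes the proof.
\end{proof}

\section{Feasible estimator attaining the minimax rate}\label{sec:5}

The term $\|\ER\bs{v}\|^2$ in \eqref{loss} has mean at most $q\lambda_1$ if $\bs{v}$ is independent of $\ER$, but it can be much larger otherwise.
We remove the dependence by spending $q$ residual degrees of freedom.

Let $\Z_0$ be the first $q$ rows of $\Z_E$, let $\Z_1$ be the remaining $m=n-1-2q\ge n/4$ rows, and put
\[ \Z_\pm=\Z_R\pm\Z_0=\bs{\theta}\ga_1'+\bs{E}_\pm . \]
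The matrices $\bs{E}_+$, $\bs{E}_-$, and $\Z_1$ are independent, and the rows of $\bs{E}_\pm$ are independent $\mathcal{N}_p(\bs{0}_p,2\bs{\Sigma})$ vectors.
Define $\K_\eta$ by \eqref{K} with $\Z=\Z_1$.
Since $\K_\eta$ fixes the first principal eigenvector of $\Z_1'\Z_1$, the function $\op{\Z_+\K_\eta}/\eta$ almost surely decreases from $\infty$ to $0$.
Let $\hat\eta$ be the unique solution of
\[ \op{\Z_+\K_\eta}=\eta, \]
let $\tilde{\ga}$ be a first right singular vector of $\Z_+\K_{\hat\eta}$, and define
\begin{equation}\label{Btilde}
\tilde{\B}=(\X'\X)^{-1/2}\Z_-\tilde{\ga}\tilde{\ga}' .
\end{equation}

\begin{theorem}\label{thm:feasible}
For all parameter values,
\[ \E[L(\tilde{\B})]\le\min\{c+2q\lambda_1,\ CR(c)\}. \]
\end{theorem}

\begin{proof}
The calculation leading to \eqref{loss} and the independence of $\bs{E}_-$ and $\tilde{\ga}$ give
\begin{equation}\label{split}
\E[L(\tilde{\B})]\le2q+c\,\E[\sin^2\angle(\tilde{\ga},\ga_1)].
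\end{equation}
This proves the first bound.
Put $\eta_0=\kappa\sqrt c/2$.
If $\eta_0^2<4\cdot10^6R$, the second bound follows from the first.
Otherwise, by \eqref{rhoR}, Lemma~\ref{lem:res} applies with $\eta=\eta_0$ and provides an event $\mathcal{E}$ with $\Pb(\mathcal{E}^c)\le CR/c$.

Let $U=(4/\kappa)\op{\bs{E}_+\K_{\eta_0}}$.
By the monotonicity noted after \eqref{Keig}, $\op{\bs{E}_+\K_\eta}\le U$ for $\eta_0\le\eta\le2\sqrt c$.
By (G3), Lemma~\ref{lem:res}(i), and \eqref{rhoR}, we have $\E[1_{\mathcal{E}}U^2]\le CR$.
Hence $\mathcal{F}=\mathcal{E}\cap\{U\le\eta_0/2\}$ satisfies $\Pb(\mathcal{F}^c)\le CR/c$.
On $\mathcal{F}$, Lemma~\ref{lem:res}(ii) and \eqref{Keig} give
\[ \op{\Z_+\K_{\eta_0}}\ge\kappa\sqrt c-U>\eta_0,\qquad \op{\Z_+\K_{2\sqrt c}}\le\sqrt c+U<2\sqrt c, \]
and so $\eta_0\le\hat\eta\le2\sqrt c$.
If $\bs{a}$ is the left singular vector corresponding to $\tilde{\ga}$, then
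$\hat\eta\tilde{\ga}=(\bs{\theta}'\bs{a})\K_{\hat\eta}\ga_1+\K_{\hat\eta}\bs{E}_+'\bs{a}$.
Therefore, on $\mathcal{F}$,
\[ \sin\angle(\tilde{\ga},\ga_1)\le U/\eta_0+\sin\angle(\K_{\hat\eta}\ga_1,\ga_1). \]
By Lemma~\ref{lem:res}(iii), we conclude that $\E[\sin^2\angle(\tilde{\ga},\ga_1)]\le CR/c$.
Substitution in \eqref{split} completes the proof.
\end{proof}

Since $R$ is nondecreasing, Theorems~\ref{thm:lower} and \ref{thm:feasible} determine the minimax risk.

\begin{corollary}\label{cor:minimax}
If $\bar c\ge q\lambda_1$, then
\[ \frac19\min\{\bar c,R(\bar c)\}\le\mathcal{M}(\bar c,\La)\le\sup_\Omega\E[L(\tilde{\B})]\le C\min\{\bar c,R(\bar c)\}. \]
\end{corollary}

\begin{remark}
The risk of $\hat{\B}_{OLS}$ is $q\,\tr(\bs{\Sigma})$.
When all eigenvalues approach $\lambda_1$, the value $R(c)$ approaches $(p+q-1)\lambda_1$ for $c>0$, which is the usual rate in reduced rank regression of rank one.
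In general, the residuals substantially reduce the cost $\lambda_j$ of the direction $\ga_j$ once $n(\lambda_1-\lambda_j)^2/\lambda_1$ exceeds $c$.
\end{remark}

\section{Upper bound for the best weight}\label{sec:6}

We return to the estimators $\hat{\B}(w)$.
In this section, $m=n-1-q$, and $\K_\eta$ is defined by \eqref{K} with $\Z=\Z_E$.
It is convenient to index the class by $\eta$ instead of $w$.

Let $\zeta$ be the largest eigenvalue of $\Z_R\K_\eta\Z_R'$, which is positive almost surely, and let $\bs{a}$ be a corresponding unit eigenvector.
Put
\[ \bs{y}=\K_\eta\Z_R'\bs{a},\qquad \bs{v}_\eta=\bs{y}/\|\bs{y}\|,\qquad t=(\ell-\sigma_1^2)/\zeta . \]
The largest eigenvalue of $t\Z_R(\ell\I_p-\bs{S}_E)^{-1}\Z_R'$ is $1$, so $\ell\I_p-\bs{S}_E-t\bs{S}_R$ is positive semidefinite.
Moreover, $(\ell\I_p-\bs{S}_E)\bs{y}=t\zeta\Z_R'\bs{a}=t\bs{S}_R\bs{y}$.
Hence $\bs{v}_\eta$ is a first principal eigenvector of $\bs{S}(w)$ with $w=1/(1+t)\in(0,1)$.

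The next lemma bounds the two terms of \eqref{loss} for $\bs{v}_\eta$.
One bound decreases in $\eta$ and the other increases.

\begin{lemma}\label{lem:class}
If $4\cdot10^6R(c)\le\eta^2\le c$, then there is an event $\mathcal{F}$ with $\Pb(\mathcal{F}^c)\le CR(c)/\eta^2$ such that
\begin{align}
\E[\sin^2\angle(\bs{v}_\eta,\ga_1)]&\le\frac{CR(c)}{\eta^2},\label{dir}\\
\E[1_{\mathcal{F}}\|\ER\bs{v}_\eta\|^2]&\le CR(c)\left[1+\frac{\lambda_1\eta^2}{c^2}\min\left\{p,\frac{nR(c)}c\right\}\right].\label{over}
\end{align}
\end{lemma}

\begin{proof}
Write $\K=\K_\eta$, $t_1=\tr(\K\La)$, and $t_2=\tr(\K^2\La)$.
By \eqref{rhoR}, Lemma~\ref{lem:res} applies, and $t_2\le CR$ on its event $\mathcal{E}$.

First, we bound $t_1$.
Let $J=\{j:nd_j^2>c\}$.
It follows from \eqref{R} and $d_j\le1$ that
\[ \sum_{j\notin J}\lambda_j\le2R,\qquad \sum_{j\in J}\frac{\lambda_j}{nd_j^2}\le\frac{2R}c,\qquad \sum_{j\in J}\lambda_j\le\min\left\{p,\frac{2nR}c\right\}. \]
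In Lemma~\ref{lem:res}(i), use $\Delta_j\ge\eta$ for $j\notin J$, and use $\Delta_j\ge\sqrt n\,d_j/2$ and the Cauchy--Schwarz inequality for $j\in J$.
This shows that, on $\mathcal{E}$,
\begin{equation}\label{t1}
t_1^2\le CR^2+\frac{C\eta^2R}c\min\left\{p,\frac{nR}c\right\}.
\end{equation}

Next, put $U=\op{\ER\K}$ and $V=\op{\ER\K\ER'-t_1\I_q}$.
The matrix $\ER$ is independent of $\Z_E$, and $\fr{\La^{1/2}\K\La^{1/2}}^2\le t_2$.
Thus (G3) and (G4) give, on $\mathcal{E}$,
\begin{equation}\label{moments}
\E[U^2\mid\Z_E]\le CR,\quad \E[V\mid\Z_E]\le CR,\quad \E[\op{\ER\K\ER'}^2\mid\Z_E]\le C(q+t_1)^2 .
\end{equation}
Let $\mathcal{F}=\mathcal{E}\cap\{U\le\kappa\sqrt c/16,\ V\le\kappa c/8\}$.
By the Markov inequality, $\Pb(\mathcal{F}^c)\le CR/\eta^2$.
On $\mathcal{F}$,
\[ \op{\Z_R\K\Z_R'-(\ga_1'\K\ga_1)\bs{\theta}\bs{\theta}'-t_1\I_q}\le2\sqrt c\,U+V\le\kappa c/4 . \]
Comparing the values of the quadratic form of $\Z_R\K\Z_R'$ at $\bs{a}$ and $\bs{\theta}/\sqrt c$, and using $\ga_1'\K\ga_1\ge\kappa$, we get $(\bs{\theta}'\bs{a})^2\ge c/2$.
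Since $\bs{y}=(\bs{\theta}'\bs{a})\K\ga_1+\K\ER'\bs{a}$, it follows that $\|\bs{y}\|\ge|\bs{\theta}'\bs{a}|\|\K\ga_1\|/2\ge\kappa\sqrt c/4$.
Hence, on $\mathcal{F}$,
\begin{align*}
\sin\angle(\bs{v}_\eta,\ga_1)&\le\sin\angle(\K\ga_1,\ga_1)+\frac{4U}{\kappa\sqrt c},\\
\|\ER\bs{v}_\eta\|&\le\frac{2\|\ER\K\ga_1\|}{\|\K\ga_1\|}+\frac{4\op{\ER\K\ER'}}{\kappa\sqrt c}.
\end{align*}
The first line, Lemma~\ref{lem:res}(iii), \eqref{moments}, and the bound on $\Pb(\mathcal{F}^c)$ give \eqref{dir}.
In the second line, the first term on the right has conditional second moment at most $4q$.
Therefore \eqref{over} follows from \eqref{t1}, \eqref{moments}, and $q\le R\le c$.
\end{proof}

Balancing \eqref{dir} and \eqref{over} produces the factor $\psi$ of \eqref{psi}.
To obtain a weight that depends only on the data, let $\hat w$, together with the eigenvector if it is not unique, be a measurable minimizer of $\fr{\X(\hat{\B}(w)-\tilde{\B})}$ over $0\le w\le1$.

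\begin{theorem}\label{thm:upper}
For all parameter values,
\[ \E[L_*]\le\E[L(\hat{\B}(\hat w))]\le C\min\{c+q\lambda_1,\ \psi R(c)\}. \]
\end{theorem}

\begin{proof}
The triangle inequality gives $L(\hat{\B}(\hat w))^{1/2}\le L_*^{1/2}+2L(\tilde{\B})^{1/2}$.
By Theorem~\ref{thm:feasible}, it suffices to bound $\E[L_*]$.

Since $\hat{\ga}_1(1)$ is independent of $\ER$, we have $\E[\|\ER\hat{\ga}_1(1)\|^2]\le q$, and so $\E[L_*]\le c+q$ by \eqref{loss}.
This finishes the proof if $c<4\cdot10^6\psi R$.
Otherwise, apply Lemma~\ref{lem:class} with $\eta^2=c/\psi$.
Using $\bs{v}_\eta$ on $\mathcal{F}$ and $\hat{\ga}_1(1)$ on $\mathcal{F}^c$, we obtain
\begin{align*}
\E[L_*]&\le\E[1_{\mathcal{F}}\|\ER\bs{v}_\eta\|^2]+c\,\E[\sin^2\angle(\bs{v}_\eta,\ga_1)]+q+c\,\Pb(\mathcal{F}^c)\\
&\le C\psi R+\frac{CR}\psi\min\left\{\frac pc,\frac{nR}{c^2}\right\}.
\end{align*}
As $c\ge\psi R\ge\psi q$, the last minimum is at most $\min\{p/(\psi q),n/(\psi^2q)\}$.
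This is at most $\psi^2$, because $p/q\le\psi^3$ or $n/q\le\psi^4$.
This completes the proof.
\end{proof}

\section{Example in which every weight fails}\label{sec:7}

This section shows that the factor $\psi$ cannot be reduced.
The example has a small group of eigenvalues almost tied with $\lambda_1$ and a large group at a moderate distance from it.
A heavy weight on $\bs{S}_R$ is needed to separate $\ga_1$ from the small group, but such a weight makes the eigenvector fit the noise of $\Z_R$ in the large group.

Put $m=n-1-q$ and
\[ b=2^{22}q,\qquad k=\lfloor q\psi^3/2\rfloor,\qquad d=\frac{\psi^2}3\sqrt{\frac qm}, \]
and consider the parameters
\begin{equation}\label{example}
c=q\psi,\qquad
\lambda_j=\begin{cases}
1&(j=1),\\
(1-1/m)^2&(2\le j\le b+1),\\
1-d&(b+2\le j\le b+k+1),\\
1/p&(b+k+2\le j\le p).
\end{cases}
\end{equation}
If $\psi>1$, then $q\psi^3\le p$ and $q\psi^4\le n\le2m$, so $d<1/2$.
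If $\psi$ exceeds a sufficiently large absolute constant, then also
\begin{equation}\label{large}
b+k+2\le q\psi^3\le m,\qquad k\ge\max\{q\psi^3/3,\,16c\},\qquad d\ge2/m .
\end{equation}
In particular, \eqref{example} then defines a nonincreasing sequence with $\lambda_1>\lambda_2$.

\begin{theorem}\label{thm:example}
There is an absolute constant $\psi_0$ such that, if $\psi\ge\psi_0$ and the parameters satisfy \eqref{example}, then
\[ R(c)\le Cq\qquad\mbox{and}\qquad \Pb\left(L_*\ge\frac{q\psi}{64}\right)\ge\frac12 . \]
\end{theorem}

\begin{proof}
Since $md^2=q\psi^4/9$, we have $R\le q+b+ck/(nd^2)+1\le Cq$.
For the second assertion, put
\[ \sigma_1=\op{\Z_E},\qquad T=\max\{\|\Z_E\bs{v}\|:\|\bs{v}\|=1,\ \sin\angle(\bs{v},\ga_1)\le1/8\}. \]

First, we show that
\begin{equation}\label{cap}
\Pb(\sigma_1-T\ge245\sqrt q)\ge3/4 .
\end{equation}
Write $\Z_E=(\bs{g},(1-1/m)\G,\W)$, where $(\bs{g},\G)$ is an $m\times(b+1)$ standard normal matrix, and let $f(t)=\E[\op{(t\bs{g},\W)}]$.
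Lemma~\ref{lem:merge} with $r=1/8$ gives
\begin{equation}\label{ET}
\E[T]\le f(1)+1+\sqrt b/8 .
\end{equation}
To bound $\E[\sigma_1]$ from below, let $\bs{u}_1$, $\bs{x}_1$, and $\bs{u}_2$ be the unit vectors in the directions of $\bs{g}$, $\G'\bs{u}_1$, and $(\I_m-\bs{u}_1\bs{u}_1')\G\bs{x}_1$, respectively.
Then
\[ 2\op{(\bs{g},\G)}\ge(\bs{u}_1+\bs{u}_2)'(\bs{g}+\G\bs{x}_1)=\|\bs{g}\|+\|\G'\bs{u}_1\|+\|(\I_m-\bs{u}_1\bs{u}_1')\G\bs{x}_1\|. \]
The three terms are chi variables with $m$, $b$, and $m-1$ degrees of freedom.
Hence
\[ \E[\op{(\bs{g},\G)}]\ge t\sqrt m,\qquad\mbox{where } t=1+\frac{\sqrt b/2-2}{\sqrt m}\in[1,2]. \]
The function $\varphi(r)=\E[\op{(r\bs{u},\W)}]$, $r\ge0$, does not depend on the unit vector $\bs{u}$, and it is convex, nondecreasing, and $1$-Lipschitz.
Restricting $(\bs{g},\G)$ to its first right singular vector and using the Jensen inequality, we get
\[ \E[\op{(\bs{g},\G,\W)}]\ge\E[\varphi(\op{(\bs{g},\G)})]\ge\varphi(t\sqrt m)\ge f(t)-4, \]
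where the last step uses $f(t)=\E[\varphi(t\chi_m)]$ and $\E[|\chi_m-\sqrt m|]\le2$.
For $\W$ and $s=1$, the left-hand side of \eqref{slopecond} is at most $(k+1)/d^2+4\le(k+2)/d^2\le9m/\psi$.
Thus Lemma~\ref{lem:slope} applies if $\psi_0$ is large, and $f(t)\ge f(1)+\sqrt b/4-1$.
Finally, $\sigma_1\ge(1-1/m)\op{(\bs{g},\G,\W)}$, and the last norm has mean at most $2\sqrt m$ by (G3) and \eqref{large}.
Altogether, $\E[\sigma_1]\ge f(1)+\sqrt b/4-6$.
With \eqref{ET}, this gives $\E[\sigma_1-T]\ge256\sqrt q-7$.
The variance of $\sigma_1-T$ is at most $4$ by (G1), so \eqref{cap} follows from the Chebyshev inequality.

Next, we construct a direction that fits the noise.
Take the first row of $\Z_R$, set all coordinates outside $\{b+2,\dots,b+k+1\}$ to zero, and normalize the result to a unit vector $\bs{x}$.
Then $\|\Z_R\bs{x}\|^2$ is at least $1-d$ times a $\chi_k^2$ variable, and $\|\Z_E\bs{x}\|$ is distributed as $\sqrt{1-d}\,\chi_m$.
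Also, $\sqrt{m-1}\le\E[\sigma_1]\le\sqrt m+\sqrt{q\psi^3}$ by (G3) and \eqref{large}, whereas $\sqrt m\,d=\sqrt{q\psi^4}/3$.
Therefore, if $\psi_0$ is large, (G1) and the Chebyshev inequality show that
\begin{equation}\label{events}
\|\Z_R\bs{x}\|^2\ge\frac k4,\qquad \|\Z_E\bs{x}\|\ge\sqrt m(1-2d),\qquad \frac{\sqrt m}2\le\sigma_1\le\sqrt m(1+d)
\end{equation}
hold together with probability at least $3/4$.

Finally, suppose that \eqref{events} and the event in \eqref{cap} occur, which has probability at least $1/2$.
Assume that, for some $w\in[0,1]$, a first principal eigenvector $\bs{v}$ of $\bs{S}(w)$ has loss less than $c/64$.
By \eqref{loss}, we have $\sin\angle(\bs{v},\ga_1)\le1/8$ and $\|\Z_R\bs{v}\|\le\sqrt c+\sqrt c/8$.
Hence the largest eigenvalue of $\bs{S}(w)$ satisfies
\begin{equation}\label{top}
\op{\bs{S}(w)}=\bs{v}'\bs{S}(w)\bs{v}\le2(1-w)c+wT^2 .
\end{equation}
Comparing \eqref{top} with $\bs{x}'\bs{S}(w)\bs{x}$, and using $T\le\sigma_1$, \eqref{large}, and \eqref{events}, we obtain
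\[ (1-w)\frac k8\le(1-w)\left(\frac k4-2c\right)\le w(\sigma_1^2-\|\Z_E\bs{x}\|^2)\le6wmd . \]
Thus $w>0$ and $(1-w)/w\le48md/k$.
On the other hand, $\op{\bs{S}(w)}\ge w\sigma_1^2$, so \eqref{top} gives
\[ \sigma_1-T\le\frac{\sigma_1^2-T^2}{\sigma_1}\le\frac{4c}{\sqrt m}\cdot\frac{1-w}w\le\frac{192c\sqrt m\,d}k\le192\sqrt q . \]
This contradicts $\sigma_1-T\ge245\sqrt q$, which completes the proof.
\end{proof}

We are now ready to state the main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for all $p\ge2$, $q\ge1$, $n\ge4q$, and every $\X$ in \eqref{MAR},
\[ \frac\psi C\le\sup_{\La}\ \sup_{\bar c\ge q\lambda_1}\frac{\mathcal{P}(\bar c,\La)}{\mathcal{M}(\bar c,\La)}\le C\psi . \]
The same bounds hold if $L_*$ is replaced by $L(\hat{\B}(\hat w))$ in the definition of $\mathcal{P}$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems~\ref{thm:lower} and \ref{thm:upper} and the monotonicity of $R$.
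It suffices to prove the lower bound for $L_*$.

If $\psi\ge\psi_0$, take $\La$ as in \eqref{example} and $\bar c=q\psi$.
Then $\mathcal{P}\ge q\psi/128$ and $\mathcal{M}\le Cq$ by Theorem~\ref{thm:example} and Corollary~\ref{cor:minimax}.

If $\psi<\psi_0$, take $c=\bar c=q$ and $\La={\rm diag}(1,\nu,\dots,\nu)$, and let $\nu\to0$ with the underlying standard normal variables held fixed.
Then $\bs{S}(w)$ converges uniformly in $w$ to $\{(1-w)\|\Z_R\ga_1\|^2+w\|\Z_E\ga_1\|^2\}\ga_1\ga_1'$, whose coefficient is almost surely bounded away from zero.
Hence $L_*\to\|\ER\ga_1\|^2$ almost surely, and $\liminf\E[L_*]\ge q$ by the Fatou lemma.
The zero estimator shows that $\mathcal{M}\le q$.
Thus the supremum is at least $1\ge\psi/\psi_0$.
\end{proof}

\begin{remark}
If $p/q$ is bounded, then so is $\psi$, and $\hat{\B}(\hat w)$ attains the minimax rate for every $\La$ and every $\bar c\ge q\lambda_1$.
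This includes weak identifiability regimes in fixed dimension.
An unbounded loss of efficiency for the best weight thus requires a growing number of responses.
\end{remark}

Finally, we place the example in a large $p$, large $n$ regime.
Let $q$ be fixed, let $p=\lceil n^{3/2}\rceil$, and let $n^{-1}\X'\X$ converge to a positive-definite matrix.
Then $\psi=(n/q)^{1/4}$ for large $n$.
Multiply both $c$ and $\La$ in \eqref{example} by $n^{3/4}$.
The resulting parameters satisfy
\[ n/p^{2/3}\to1,\qquad \|\X\bs{\alpha}\|^2=\Theta(n),\qquad \tr(\bs{\Sigma})=\Theta(p),\qquad \lambda_1-\lambda_2=\Theta(p^{-1/6}), \]
which is Assumption~2 of \cite{TM24} with exponents $(\delta,\beta)=(2/3,-1/6)$.

\begin{corollary}\label{cor:regime}
In this regime, the following hold as $n\to\infty$:
\begin{itemize}
\item[(i)] for a weight that depends only on the data and $c$, a first principal eigenvector of $\bs{S}(w)$ satisfies $\E[\sin^2\angle(\hat{\ga}_1(w),\ga_1)]=O(n^{-1/4})$;
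\item[(ii)] $\E[\fr{\tilde{\B}-\B}^2]=O(n^{-1/4})$;
\item[(iii)] there is $\varepsilon>0$ such that $\Pb(\min_{0\le w\le1}\fr{\hat{\B}(w)-\B}\ge\varepsilon)\ge1/2$ for all large $n$.
\end{itemize}
\end{corollary}

\begin{proof}
The ratio $R(c)/c$ is scale invariant, so it is $O(n^{-1/4})$ by Theorem~\ref{thm:example}.
Thus (i) follows from \eqref{dir} with $\eta^2=c$.
Since $L(\hat{\B})/n$ and $\fr{\hat{\B}-\B}^2$ differ by bounded factors and $c=\Theta(n)$, Theorems~\ref{thm:feasible} and \ref{thm:example} give (ii) and (iii), respectively.
\end{proof}

\begin{remark}
Corollary~\ref{cor:regime} does not conflict with any theorem of \cite{TM24}.
Their theorems concern $\ga_1$, and their sufficient conditions for consistency do not cover these exponents.
The corollary shows that, under their Assumption~2, consistency of $\hat{\ga}_1(w)$ need not carry over to $\hat{\B}(w)$, and that no other weight need repair this.
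\end{remark}

\section{Concluding remarks}\label{sec:8}

For the model \eqref{MAR} with normal errors, $n\ge4q$, and $\bar c\ge q\lambda_1$, we showed that the minimax prediction risk has the order $\min\{\bar c,R(\bar c)\}$ for every $\La$.
We then showed that the plug-in estimators based on $\bs{S}(w)$, $0\le w\le1$, miss this risk by a factor of the order $\psi$ in the worst case.
No rule for the weight avoids this factor, and the data-driven weight $\hat w$ loses no more.
The obstruction is the use of the same matrix $\Z_R$ both to choose the direction and to estimate the coefficients along it.
The estimator \eqref{Btilde} uses independent copies for the two tasks and removes the factor.
These results concern orders of magnitude in the worst case.
The absolute constants, particularly those in Section~\ref{sec:7}, are large and have not been optimized, so the results do not decide which estimator is preferable for a data set of moderate size.

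\end{document}
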